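\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of Concentration for Contractive Stochastic Approximation with Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The `from time $n_0$ on' concentration bound of Chandak, Borkar and Dodhia is given a short, self-contained proof. A nonnegative solution of the Poisson equation reduces the Markov and martingale noises to one scalar inequality with no remainder terms. The resulting tail is Gaussian for deviations of every size.
\end{abstract}

\section{Introduction}

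Many finite time guarantees in reinforcement learning come from viewing the algorithm as stochastic approximation of the fixed point of a contraction; see, e.g., \citet{Qu,Qian,Chen}. A strong guarantee of this kind keeps the whole trajectory near the target from some time on, with high probability. \citet{Borkar} proved such a bound for martingale noise. \citet[Theorem 1]{CBD} extended it to Markov noise whose transition probabilities depend on the iterate. We reprove their theorem under the same hypotheses.

Most of the original proof is spent on the Markov noise. The recursion is unrolled into a weighted sum, which is rewritten through the Poisson equation and summed by parts. This leaves a martingale and three remainders, each estimated separately. The martingale is handled by a variant of an inequality of \citet{LW}. Regularity of the Poisson solution is derived in an appendix from hitting times and perturbation bounds for stationary distributions.

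The closest later work is based on \emph{averaging the noise}, a device found in \citet{Tsitsiklis} and \citet{Bravo}. \citet{Chandak} combines it with the Azuma--Hoeffding inequality to give an elementary analysis for martingale noise. \citet{SinghA} combine it with the Poisson equation to treat a more general, time-inhomogeneous Markov model with polynomial stepsizes; see also \citet{SinghB} for two time scales. Averaging makes the contraction part of the argument short, and we adopt it. It leaves the main task, that of bounding the averaged Markov noise.

Our simplification concerns that task. It suffices to bound each signed coordinate of the averaged noise \emph{from above}. Moreover, a constant may be added to a solution $V$ of the Poisson equation, so we may take $V\ge0$. If $a(n)$ is the stepsize, adding $a(n)V$ to the coordinate then gives an upper bound for it, and a decrease of the stepsize can only lower this bound. After a constant shift, the corrected coordinate satisfies
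\[
Z_{n+1}\le(1-a(n))Z_n+a(n)\xi_{n+1},\qquad Z_{n_0}\le0,
\]
where $\xi_{n+1}$ is bounded and has conditional mean zero. One induction gives its tail. There is no weighted sum, no summation by parts and no estimate of stepsize differences. The regularity of $V$ comes from inverting a single matrix, without hitting times or perturbation bounds.

The individual tools are known. The Poisson equation is standard in stochastic approximation \citep{BMP} and in Hoeffding bounds for Markov chains \citep{GO}. Adding a corrector to the state is the perturbed state method described in \citet{KY}. Poisson solutions are built into Lyapunov functions by \citet{Agrawal} and by \citet{LXZ}, whose drift inequality carries a remainder of order $a(n)^2+|a(n+1)-a(n)|$. Our matrix is of the type studied by \citet{Kemeny}. The exponential moment bound is the argument of \citet{Hoeffding} and \citet{Azuma}, run along a recursion as in \citet{Harvey}. What we contribute is the one-sided arrangement that removes the remainders, and the short proof that results.

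Section \ref{sec-main} states the theorem and Section \ref{sec-proof} contains its entire proof. Sections \ref{sec-conseq} and \ref{sec-apps} record two consequences and the application to Q-learning. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^d$, and $\kappa:=\max\{\|x\|:\|x\|_\infty\le1\}$. Superscripts denote components of vector valued functions.

\section{Main Result}\label{sec-main}

The setting is that of \citet{CBD}. The iterates $x_n\in\R^d$ obey
\begin{equation}\label{iter}
x_{n+1}=x_n+a(n)\big(F(x_n,Y_n)-x_n+M_{n+1}(x_n)\big),\qquad n\ge0.
\end{equation}
With $\G_n:=\sigma(x_m,Y_m,\ m\le n)$, the hypotheses are these.
\begin{itemize}
\item The process $\{Y_n\}$ lives on a finite set $S$, and
\begin{equation}\label{markov}
P(Y_{n+1}=j\mid\G_n)=p_{x_n}(j|Y_n).
\end{equation}
Each kernel $p_w$, $w\in\R^d$, is irreducible, with stationary distribution $\pi_w$. The maps $w\mapsto p_w(j|i)$ are Lipschitz.

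\item For $\mathcal F_n:=\sigma(x_0,Y_m,M_m(\cdot),\ m\le n)\supseteq\G_n$ and some $K_0>0$, almost surely
\begin{equation}\label{mds}
E[M_{n+1}(x)\mid\mathcal F_n]=0,\qquad \|M_{n+1}(x)\|_\infty\le K_0(1+\|x\|).
\end{equation}

\item The maps $x\mapsto F(x,i)$ are Lipschitz. There are $\alpha\in(0,1)$, $K>0$ and $x^*\in\R^d$ such that, for all $x,z,w$,
\begin{gather}
\Big\|\sum_i\pi_w(i)\big(F(x,i)-F(z,i)\big)\Big\|\le\alpha\|x-z\|,\qquad \sum_i\pi_w(i)F(x^*,i)=x^*,\label{contr}\\
\|F(x,Y_n)+M_{n+1}(x)\|\le K+\alpha\|x\|\quad\text{a.s.}\label{growth}
\end{gather}

\item There are $N\ge1$, $d_1,d_3>0$ and $d_2\in(0,1]$ such that
\begin{equation}\label{steps}
a(n+1)\le a(n)<1,\qquad d_1/n\le a(n)\le d_3n^{-d_2}\qquad(n\ge N).
\end{equation}
\end{itemize}
As in the original, (\ref{mds}) and (\ref{growth}) are understood to hold at $x=x_n$ as well. Set $\rho:=\min\{d_1,d_2\}$ and
\[
b_k(n):=\sum_{m=k}^na(m),\qquad \beta_k(n):=\frac1{k^{d_2-\rho}\,n^{\rho}}.
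\]

The constants below depend on $\|x_N\|$, so we condition on $x_N$ and treat it as fixed. If $\|x_N\|$ has a deterministic bound, as it does by (\ref{growth}) when $x_0$ is deterministic, that bound may replace $\|x_N\|$ and no conditioning is needed.

\begin{theorem}\label{main}
There is a finite $c_1>0$, depending only on $\|x_N\|$ and the data of the problem, with the following property. Put $D:=1/(4d_3c_1^2)$ and take any $n_0\ge N$ and $\delta>0$.
\begin{enumerate}[(a)]
\item For each $n>n_0$, the probability that
\begin{equation}\label{bound}
\|x_n-x^*\|\le e^{-(1-\alpha)b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\frac{\delta+a(n_0)c_1}{1-\alpha}
\end{equation}
is greater than
\[
1-2d\sum_{m=n_0+1}^ne^{-D\delta^2/\beta_{n_0}(m)}.
\]
For $n=n_0$, (\ref{bound}) always holds.
\item The probability that (\ref{bound}) holds for all $n\ge n_0$ simultaneously is greater than
\[
1-2d\sum_{m\ge n_0+1}e^{-D\delta^2/\beta_{n_0}(m)}.
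\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1:} The original statement has these bounds for $\delta\le C$, and has $\delta$ in place of $\delta^2$ for $\delta>C$. Its threshold $C$ is the exponential of a positive number, for any choice of its constant $c_2>0$. Hence $\delta>C$ implies $\delta^2>\delta$, and Theorem \ref{main} contains both cases.

\section{Proof of the Main Theorem}\label{sec-proof}

For a scalar or vector function $f(x,i)$, write $\bar f(x):=\sum_i\pi_x(i)f(x,i)$. Taking $w=x$ and $z=x^*$ in (\ref{contr}) gives
\begin{equation}\label{pseudo}
\|\bar F(x)-x^*\|\le\alpha\|x-x^*\|.
\end{equation}
Let $\X$ be the closed ball about the origin of radius $R:=\|x_N\|+K/(1-\alpha)$. The first lemma is the a priori bound of \citet{Borkar} and \citet{CBD}.

\begin{lemma}\label{ball}
Almost surely, $x_n\in\X$ and $\|x_{n+1}-x_n\|\le2Ra(n)$ for all $n\ge N$.
\end{lemma}
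\begin{proof}
We have $x_N\in\X$. If $x_n\in\X$, then $y:=F(x_n,Y_n)+M_{n+1}(x_n)$ lies in $\X$ by (\ref{growth}), because $K+\alpha R\le R$. Both claims follow by induction from $x_{n+1}=(1-a(n))x_n+a(n)y$.
\end{proof}

\begin{lemma}\label{poisson}
If $f:\X\times S\to\R$ is Lipschitz in $x$, there is a bounded $V:\X\times S\to[0,\infty)$, Lipschitz in $x$, such that
\begin{equation}\label{PE}
f(x,i)-\bar f(x)=V(x,i)-\sum_jp_x(j|i)V(x,j).
\end{equation}
\end{lemma}
\begin{proof}
Fix $i_0\in S$, let $P_x$ be the matrix of $p_x$, and define the matrix $A_x$ by
\[
A_xh:=h-P_xh+h(i_0)\mathbf 1,\qquad h\in\R^S,
\]
where $\mathbf 1$ is the vector of ones. By stationarity, $\pi_xA_xh=h(i_0)$. So $A_xh=0$ forces $h(i_0)=0$ and $h=P_xh$. The chain cannot leave the set where such an $h$ is maximal, so irreducibility makes $h$ constant, hence zero. Thus $A_x$ is invertible.

Put $V(x,\cdot):=A_x^{-1}f(x,\cdot)$. Then $V(x,i_0)=\pi_xf(x,\cdot)=\bar f(x)$, so the equation $A_xV(x,\cdot)=f(x,\cdot)$ is exactly (\ref{PE}). By Cramer's rule, $V(x,i)$ is a ratio of polynomials in the bounded Lipschitz functions $p_x(\cdot|\cdot)$ and $f(x,\cdot)$. The denominator $\det A_x$ is bounded away from zero on the compact set $\X$, so $V$ is bounded and Lipschitz. Adding a constant makes $V$ nonnegative and preserves (\ref{PE}).
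\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u$ range over the $2d$ signed coordinate vectors $\pm e_1,\dots,\pm e_d$, and let $V_u$ be given by Lemma \ref{poisson} for $f=u^TF$. By the two lemmas and (\ref{mds}), there is $B>0$, depending only on $R$ and the data, such that for all $u$, $i$ and $n\ge N$,
\begin{equation}\label{B}
0\le V_u\le B,\qquad |V_u(x_{n+1},i)-V_u(x_n,i)|\le Ba(n),\qquad |u^TM_{n+1}(x_n)|\le B.
\end{equation}
We take $c_1:=2\kappa B$. For $n\ge n_0$, define
\[
z_{n_0}:=x_{n_0},\qquad z_{n+1}:=(1-a(n))z_n+a(n)\bar F(x_n),\qquad W_n:=x_n-z_n.
\]
The averaged noise $W_n$ is $\G_n$-measurable, $W_{n_0}=0$, and by (\ref{iter}),
\begin{equation}\label{W}
W_{n+1}=(1-a(n))W_n+a(n)\big(F(x_n,Y_n)-\bar F(x_n)+M_{n+1}(x_n)\big).
\end{equation}
In Steps 1 and 2 we fix $u$ and abbreviate $V=V_u$ and $a=a(n)$.

\medskip\noindent\emph{Step 1: a one-sided recursion.} Define
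\begin{align*}
Z_n&:=u^TW_n+a(n)V(x_n,Y_n)-2Ba(n_0),\\
\xi_{n+1}&:=u^TM_{n+1}(x_n)+V(x_n,Y_{n+1})-\sum_jp_{x_n}(j|Y_n)V(x_n,j).
\end{align*}
By (\ref{markov}) and (\ref{mds}), $E[\xi_{n+1}\mid\G_n]=0$. By (\ref{B}), $|\xi_{n+1}|\le2B$ and $Z_{n_0}\le0$. Substituting (\ref{PE}) into (\ref{W}) gives
\[
u^TW_{n+1}=(1-a)u^TW_n+a\xi_{n+1}+aV(x_n,Y_n)-aV(x_n,Y_{n+1}).
\]
Since $V\ge0$ and $a(n+1)\le a$, (\ref{B}) gives
\[
a(n+1)V(x_{n+1},Y_{n+1})\le aV(x_n,Y_{n+1})+Ba^2.
\]
Add these two lines and subtract $2Ba(n_0)$ to get
\[
Z_{n+1}\le(1-a)Z_n+a\xi_{n+1}+a\big[aV(x_n,Y_n)+Ba-2Ba(n_0)\big].
\]
The bracket is nonpositive, because $V\le B$ and $a\le a(n_0)$. Therefore
\begin{equation}\label{key}
Z_{n+1}\le(1-a)Z_n+a\xi_{n+1}.
\end{equation}

\medskip\noindent\emph{Step 2: the tail of $Z_n$.} Put $q_n:=2d_3\beta_{n_0}(n)$. For $n\ge n_0$, (\ref{steps}) gives
\begin{equation}\label{q}
\frac{q_{n+1}}{q_n}=\Big(1+\frac1n\Big)^{-\rho}\ge1-\frac\rho n\ge1-a,\qquad
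q_{n+1}\ge\frac{2d_3}{(n+1)^{d_2}}\ge\frac{d_3}{n^{d_2}}\ge a.
\end{equation}
Consequently $(1-a)^2q_n+a^2\le(1-a)q_{n+1}+aq_{n+1}=q_{n+1}$. We claim that
\[
E\big[e^{tZ_n}\big]\le e^{2B^2t^2q_n}\qquad\text{for all }t\ge0,\ n\ge n_0.
\]
This holds at $n_0$, since $Z_{n_0}\le0$. Bounding $y\mapsto e^{sy}$ by its chord on $[-2B,2B]$ shows that $E[e^{s\xi_{n+1}}\mid\G_n]\le\cosh(2Bs)\le e^{2B^2s^2}$. As $Z_n$ is $\G_n$-measurable, (\ref{key}) and the claim at time $n$ yield
\[
E\big[e^{tZ_{n+1}}\big]\le e^{2B^2t^2a^2}E\big[e^{t(1-a)Z_n}\big]\le e^{2B^2t^2(a^2+(1-a)^2q_n)}\le e^{2B^2t^2q_{n+1}},
\]
which proves the claim. For $t>0$, the indicator of $\{Z_n>\delta/\kappa\}$ is strictly less than $e^{t(Z_n-\delta/\kappa)}$. Taking expectations with $t=\delta/(4\kappa B^2q_n)$,
\begin{equation}\label{tail}
P(Z_n>\delta/\kappa)<e^{-\delta^2/(8\kappa^2B^2q_n)}=e^{-D\delta^2/\beta_{n_0}(n)}.
\end{equation}

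\medskip\noindent\emph{Step 3: contraction.} Let $\Omega_n$ be the event that $Z_m\le\delta/\kappa$ for all $n_0<m\le n$ and all $2d$ choices of $u$. By (\ref{tail}) and the union bound, $\Omega_n$ has the probability required in (a), and $\bigcap_n\Omega_n$ has that required in (b). It remains to prove (\ref{bound}) on $\Omega_n$.

Since $V_u\ge0$, we have $u^TW_m\le Z_m+2Ba(n_0)$ for every $u$. So on $\Omega_n$,
\[
\|W_m\|\le\kappa\|W_m\|_\infty\le\delta+a(n_0)c_1=:\epsilon\qquad(n_0\le m\le n).
\]
For these $m$, (\ref{pseudo}) and $x_m=z_m+W_m$ give
\[
\|z_{m+1}-x^*\|\le(1-a(m))\|z_m-x^*\|+\alpha a(m)\big(\|z_m-x^*\|+\epsilon\big).
\]
Equivalently, $r_m:=\|z_m-x^*\|-\alpha\epsilon/(1-\alpha)$ satisfies $r_{m+1}\le(1-(1-\alpha)a(m))r_m$. The factor lies in $[0,e^{-(1-\alpha)a(m)}]$, and $r_{n_0}\le\|x_{n_0}-x^*\|$. Hence
\[
\|x_n-x^*\|\le\|z_n-x^*\|+\epsilon=r_n+\frac{\epsilon}{1-\alpha}\le e^{-(1-\alpha)b_{n_0}(n-1)}\|x_{n_0}-x^*\|+\frac\epsilon{1-\alpha}.\qedhere
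\]
\end{proof}

\noindent\textbf{Remark 2:} In $\xi_{n+1}$, the function $V$ is evaluated at $x_n$. The corresponding term in \citet{CBD} uses $x_{n+1}$, which may depend on $Y_{n+1}$ through $M_{n+1}$; that term can then have a conditional mean of order $a(n)$. Evaluating at $x_n$ permits arbitrary dependence between the two noises.

\section{Some Consequences}\label{sec-conseq}

The term $a(n_0)c_1$ can be removed at the cost of a factor of four in $D$.

\begin{corollary}\label{nobias}
Both parts of Theorem \ref{main} remain true if $a(n_0)c_1$ is deleted from (\ref{bound}) and $D$ is replaced by $D/4$.
\end{corollary}
\begin{proof}
If $a(n_0)c_1\le\delta/2$, apply the theorem with $\delta/2$. Otherwise, (\ref{q}) gives
\[
\frac{D\delta^2}{4\beta_{n_0}(n_0+1)}<\frac{a(n_0)^2}{2q_{n_0+1}}<\frac12.
\]
Since $2de^{-1/2}>1$, the asserted lower bounds on the probabilities are then negative.
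\end{proof}

We also recover the almost sure convergence obtained in \citet{CBD}.

\begin{corollary}
With probability one, $x_n$ converges to $x^*$.
\end{corollary}
\begin{proof}
We have $b_{n_0}(n)\to\infty$ and $\beta_{n_0}(m)\le m^{-\rho}$. By Corollary \ref{nobias},
\[
P\Big(\limsup_n\|x_n-x^*\|>\frac\delta{1-\alpha}\Big)\le2d\sum_{m>n_0}e^{-D\delta^2m^\rho/4}.
\]
Let $n_0\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\section{Application to Reinforcement Learning}\label{sec-apps}

The proof used (\ref{growth}) only to keep $F+M$ in the ball $\X$, and used (\ref{contr}) only through (\ref{pseudo}) on $\X$. These two facts are easily checked for asynchronous Q-learning, in the formulation of \citet{CBD}.

Take a finite Markov decision process with $d$ state-action pairs, cost $k$, kernel $p$ and discount factor $\gamma\in(0,1)$. The pair $Y_n=(X_n,U_n)$ moves to $(j,v)$ with probability $p(j|Y_n)\Phi_{Q_n}(v|j)$. Assume that the policy $\Phi_Q$ is Lipschitz in $Q$ and that this chain is irreducible for each $Q$. With stepsizes as in (\ref{steps}), the update is
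\[
Q_{n+1}(y)=Q_n(y)+a(n)I\{Y_n=y\}\Big(k(y)+\gamma\min_vQ_n(X_{n+1},v)-Q_n(y)\Big).
\]
The map $g^y(Q):=k(y)+\gamma\sum_jp(j|y)\min_vQ(j,v)$ is a $\gamma$-contraction for $\|\cdot\|_\infty$; call its fixed point $Q^*$. The update has the form (\ref{iter}) with
\[
F^y(Q,y')=Q(y)+I\{y'=y\}\big(g^y(Q)-Q(y)\big),
\]
and the remaining term $M_{n+1}$ satisfies (\ref{mds}) with $K_0=2$.

Let $\X$ be the max-norm ball of radius $\|Q_N\|_\infty+\|k\|_\infty/(1-\gamma)$. Each component of $F+M$ is either $Q(y)$ or $k(y)+\gamma\min_vQ(X_{n+1},v)$, so $F+M\in\X$ whenever $Q\in\X$. Also, $\bar F^y(Q)=(1-\pi_Q(y))Q(y)+\pi_Q(y)g^y(Q)$. Thus (\ref{pseudo}) holds on $\X$ with
\[
\alpha=1-(1-\gamma)\min_{Q\in\X,\,y}\pi_Q(y).
\]
The minimum is positive because $\pi_Q$, being row $i_0$ of $A_Q^{-1}$, is continuous in $Q$. This proves:

\begin{corollary}
The conclusions of Theorem \ref{main} and Corollary \ref{nobias} hold for $\|Q_n-Q^*\|_\infty$ with this $\alpha$.
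\end{corollary}

\section{Conclusions}

The theorem of \citet{CBD} reduces to the scalar inequality (\ref{key}), which has the same form as in the absence of Markov noise. Finiteness of $S$ enters the proof only through Lemma \ref{poisson}, so the argument applies whenever the Poisson equation has a bounded solution that is uniformly Lipschitz in $x$. It does rely on the almost sure bound of Lemma \ref{ball}. A natural next step is to treat unbounded iterates by combining (\ref{key}) with the induction over good events of \citet{Chandak}.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2026)]{Agrawal}
S.~Agrawal, S.~T. Maguluri and M.~Zubeldia (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.

\bibitem[Azuma(1967)]{Azuma}
K.~Azuma (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.} 19, 357--367.

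\bibitem[Benveniste et~al.(1990)]{BMP}
A.~Benveniste, M.~M\'etivier and P.~Priouret (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer.

\bibitem[Borkar(2021)]{Borkar}
V.~S. Borkar (2021). A concentration bound for contractive stochastic approximation. \emph{Systems Control Lett.} 153, 104947. Corrigendum: 159 (2022), 105086.

\bibitem[Bravo and Cominetti(2024)]{Bravo}
M.~Bravo and R.~Cominetti (2024). Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.} 62, 191--219.

\bibitem[Chandak(2026)]{Chandak}
S.~Chandak (2026). Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595.

\bibitem[Chandak et~al.(2022)]{CBD}
S.~Chandak, V.~S. Borkar and P.~Dodhia (2022). Concentration of contractive stochastic approximation and reinforcement learning. \emph{Stochastic Systems} 12, 411--430. References here are to the preprint dated March 2022.

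\bibitem[Chen et~al.(2025)]{Chen}
Z.~Chen, S.~T. Maguluri and M.~Zubeldia (2025). Concentration of contractive stochastic approximation: additive and multiplicative noise. \emph{Ann. Appl. Probab.} 35. arXiv:2303.15740.

\bibitem[Glynn and Ormoneit(2002)]{GO}
P.~W. Glynn and D.~Ormoneit (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56, 143--146.

\bibitem[Harvey et~al.(2019)]{Harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. \emph{Conference on Learning Theory}.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kemeny(1981)]{Kemeny}
J.~G. Kemeny (1981). Generalization of a fundamental matrix. \emph{Linear Algebra Appl.} 38, 193--206.

\bibitem[Kushner and Yin(2003)]{KY}
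H.~J. Kushner and G.~G. Yin (2003). \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer.

\bibitem[Liu and Watbled(2009)]{LW}
Q.~Liu and F.~Watbled (2009). Exponential inequalities for martingales and asymptotic properties of the free energy of directed polymers in a random environment. \emph{Stochastic Process. Appl.} 119, 3101--3132.

\bibitem[Liu et~al.(2026)]{LXZ}
X.~Liu, Z.~Xie and S.~Zhang (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson--Moreau drift. arXiv:2605.07104.

\bibitem[Qian et~al.(2024)]{Qian}
X.~Qian, Z.~Xie, X.~Liu and S.~Zhang (2024). Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. arXiv:2411.13711.

\bibitem[Qu and Wierman(2020)]{Qu}
G.~Qu and A.~Wierman (2020). Finite-time analysis of asynchronous stochastic approximation and Q-learning. \emph{Conference on Learning Theory}, 3185--3205.

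\bibitem[Singh et~al.(2026a)]{SinghA}
R.~Singh, S.~Chandak, E.~Moulines, V.~S. Borkar and N.~Bambos (2026a). Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

\bibitem[Singh et~al.(2026b)]{SinghB}
R.~Singh, V.~S. Borkar and E.~Moulines (2026b). Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

\bibitem[Tsitsiklis(1994)]{Tsitsiklis}
J.~N. Tsitsiklis (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning} 16, 185--202.

\end{thebibliography}
\end{document}
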